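# Gaussian Process Optimization with Optimal High-Probability Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the smallest cumulative regret that can be guaranteed with probability $1-\delta$ after $T$ noisy queries of a Gaussian process on $[0,1]^d$. Let $\alpha=\log\frac2\delta$. For every Matérn kernel of smoothness $\nu>0$, we prove that a simple index algorithm incurs regret

$$O\Big(\min\big\{\sqrt T\,\alpha^{1+\frac d{4\nu}},\ \sqrt\alpha\,T^{\frac{\nu+d}{2\nu+d}}\big\}\Big),$$

uniformly in $T$ and $\delta$, with no hidden logarithm. We prove a matching lower bound for all algorithms. It holds for every $\delta$ below a constant when $\nu<2$, and for every $\nu$ when $\delta$ is below a fixed negative power of $T$. The price of confidence is therefore superlinear in $\log\frac1\delta$. For $\nu>2$ and for the squared exponential kernel there is another regime, $T^{-c}\le\delta\le c$, where the optimal regret is of order $\sqrt{\alpha T}$. The same algorithm attains it.

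## 1 Introduction

In Gaussian process (GP) optimization, a learner queries an unknown function drawn from a known GP and tries to keep its cumulative regret $R_T$ small. Guarantees for this problem have two parameters, the horizon $T$ and the failure probability $\delta$. Srinivas et al. (2012) bounded the regret of GP-UCB by $O(\sqrt{T\gamma_T\log(T/\delta)})$, where $\gamma_T$ is the maximum mutual information. Contal, Perchet and Vayatis (2014) stated the bound $O(\sqrt{\gamma_T\log(1/\delta)})$ for their algorithm GP-MI, and later withdrew it in an erratum. We determine what should replace that statement for Matérn kernels.

The dependence on $T$ has been much studied since. Scarlett (2018) proved bounds $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$ for smooth processes in dimension one, and Wang, Tan and Scarlett (2022) treated Brownian motion. In any dimension, Iwazaki (2025) obtained $\tilde O(\sqrt T)$ for the squared exponential kernel and for Matérn kernels with $2\nu+d\le\nu^2$. Takeno and Iwazaki (2026) relaxed this condition to $\nu>2$. Zheng (2026) proved bounds in expectation for these smooth kernels, including $O(\sqrt T\log\log T)$ for the squared exponential.

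Less is known about $\delta$. The constants of Iwazaki (2025) and of Takeno and Iwazaki (2026) depend on it in an unquantified way, and both papers leave high-probability lower bounds open. The lower bounds of Cai and Scarlett (2021) do depend on $\delta$, but they concern the worst function in an RKHS ball rather than a draw from the prior.

Our main contribution is the joint order of the regret in $T$ and $\delta$, up to constants. The exponent $1+\frac d{4\nu}$ arises from three rare events, each of probability $e^{-O(\alpha)}$:

- the function has a plateau within $\Delta$ of its maximum, covering $\alpha$ cubes of side $\Delta^{1/\nu}$;
- the plateau carries a spike of height of order $\Delta$, whose width is only $(\Delta/\sqrt\alpha)^{1/\nu}$;
- the noise hides the spike.

The spike has $K=\alpha^{1+d/(2\nu)}$ possible positions, and the high-probability regret of a $K$-armed bandit is $\sqrt{KT\alpha}$ (compare Gerchinovitz and Lattimore, 2016). To show that nothing worse can happen, we prove an exponential tail, uniform over scales, for the number of nearly optimal cubes. We also prove a confidence bound that pays only for those cubes.

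Section 2 describes the problem and the algorithm. Section 3 states the results and Section 4 proves them. Section 5 discusses the use of the algorithm.

## 2 Gaussian process optimization and the GP-LI algorithm

### 2.1 Sequential optimization and regret quantiles

Let $\mathcal X=[0,1]^d$ and $f^\star=\max_{\mathcal X}f$, and let $x^\star$ be a measurably chosen maximizer. In round $t$, a policy picks $x_t\in\mathcal X$ from the past observations, possibly at random. It observes $y_t=f(x_t)+\epsilon_t$, where the noise variables are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. We write $r_t=f^\star-f(x_t)$ and $R_T=\sum_{t\le T}r_t$.

For $\delta\in(0,\frac12]$, put $\alpha=\log\frac2\delta\ge1$. The best possible guarantee is

$$R_T^\star(\delta)=\inf\{r:\ \text{some policy satisfies }\Pr[R_T>r]\le\delta\}.$$

The probability covers $f$, the noise and the policy. The policy may know $T$, $\delta$, $\sigma$ and the kernel.

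### 2.2 The Gaussian process framework

**Prior.** The function $f$ is a continuous centered stationary GP on $\mathbb R^d$ with kernel $k$, unit variance and length scale $\ell$. We consider two families:

- the Matérn kernel of smoothness $\nu>0$, whose spectral density is proportional to $(2\nu/\ell^2+|\omega|^2)^{-\nu-d/2}$;
- the squared exponential (RBF) kernel $k(x,y)=e^{-|x-y|^2/(2\ell^2)}$. For this kernel we set $\nu=2d+1$ in the analysis.

In both cases the spectral density is at most $C|\omega|^{-2\nu-d}$. Throughout, $c$ and $C$ are positive constants that depend only on $d$, $k$ and $\sigma$ and may change from line to line. The symbol $\asymp$ hides such constants.

**Posterior.** Given the first $t-1$ queries and observations, $f$ is a GP with mean and variance

$$\mu_t(x)=\mathbf k(x)^\top(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf Y,\qquad \sigma_t^2(x)=1-\mathbf k(x)^\top(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf k(x),$$

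where $\mathbf k(x)=[k(x_i,x)]_{i<t}$, $\mathbf K=[k(x_i,x_{i'})]_{i,i'<t}$ and $\mathbf Y=[y_i]_{i<t}$. We write $\Pr_t$ and $\mathbb E_t$ for this conditional law.

### 2.3 The Gaussian Process Local Information algorithm

We use the generic scheme of Contal et al. (2014).

> **Algorithm 1 (generic scheme).** For $t=1,2,\dots$, compute $\mu_t$ and an exploration function $\phi_t$. Query $x_t\in\arg\max_{\mathcal X}(\mu_t+\phi_t)$ and observe $y_t$.

GP-LI is the choice $\phi_t(x)=\varphi_t(\sigma_t(x))$, where

$$\varphi_t(s)=16\,s\sqrt{\alpha+\log(1+ts^2)}.$$

The logarithm is twice the information about $f(x)$ carried by $t$ further observations at $x$ with unit noise. The form of this bonus is borrowed from the finite-armed indices of Lai (1987) and Audibert and Bubeck (2009).

More generally, we call $(\phi_t)_{t\le T}$ *admissible* if each $\phi_t$ is continuous, is determined by the past, and satisfies

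$$\varphi_t(\sigma_t(x))\le\phi_t(x)\le2\varphi_t(\sigma_t(x))\qquad\text{for all }x\in\mathcal X.$$

## 3 Main Results

### 3.1 Generic optimization scheme

Let $\mathcal D_j$ be the set of closed dyadic subcubes of $\mathcal X$ of side $2^{-j}$. Define

$$s_j=2^{-j\nu},\qquad N_j(v)=\#\{Q\in\mathcal D_j:\ \max\nolimits_Qf\ge f^\star-vs_j\},\qquad N_j=N_j(1).$$

Counts of this kind appear in Bubeck et al. (2011), Grill, Valko and Munos (2018) and Zheng (2026).

**Theorem 1 (Regret bound for the generic scheme).** *Let $k$ be a Matérn or RBF kernel and let $(\phi_t)_{t\le T}$ be admissible. Put $L_j=1+\alpha^{-1}\log(1+Ts_j^2)$ and $v_j=80\sqrt{\alpha L_j}$. With probability at least $1-\delta/2$, for every integer $J\ge0$,*

$$R_T\le C\Big(\sqrt T+Ts_J\sqrt{\alpha L_J}+\sqrt\alpha\sum_{j<J}\frac{L_j^{3/2}N_j(v_j)}{s_j}\Big).$$

### 3.2 Optimal regret for Matérn kernels

Define

$$\Gamma(T,\alpha)=\min\big\{\alpha^{1+\frac d{2\nu}},\ T^{\frac d{2\nu+d}}\big\}.$$

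The next two theorems form our main result.

**Theorem 2 (Regret bound for GP-LI).** *Let $k$ be a Matérn kernel with any $\nu>0$. For all $T\ge1$ and $\delta\in(0,\frac12]$, GP-LI and every other admissible scheme satisfy*

$$\Pr\Big[R_T\le C\sqrt{\alpha T\,\Gamma(T,\alpha)}\Big]\ge1-\delta.$$

**Theorem 3 (Lower bound).** *Let $k$ be a Matérn kernel. There are constants $c,C$ with the following property. Let $T\ge1$, and suppose that either (i) $\nu<2$ and $\delta\le c$, or (ii) $\delta\le(2T)^{-C}$. Then every policy satisfies*

$$\Pr\Big[R_T\ge c\sqrt{\alpha T\,\Gamma(T,\alpha)}\Big]>\delta.$$

**Corollary 1.** *Under (i) or (ii),*

$$R_T^\star(\delta)\asymp\min\Big\{\sqrt T\,\big(\log\tfrac1\delta\big)^{1+\frac d{4\nu}},\ T^{\frac{\nu+d}{2\nu+d}}\sqrt{\log\tfrac1\delta}\Big\},$$

*and GP-LI attains this order. Under (ii), so does GP-UCB with $\phi_t=\sqrt{\beta_t}\,\sigma_t$ and $\beta_t=256\log\frac{2(1+t)}\delta$.*

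For the last assertion, we may take $C\ge1$ in (ii). Then $\log(1+t)\le\alpha$ for $t\le T$, so this version of GP-UCB is admissible.

### 3.3 Smooth kernels at moderate confidence

A restriction such as (ii) is necessary when $\nu>2$.

**Theorem 4.** *Let $k$ be the RBF kernel or a Matérn kernel with $\nu>2$. There is $c>0$ such that $R_T^\star(\delta)\asymp\sqrt{\alpha T}$ whenever $T^{-c}\le\delta\le c$. GP-LI attains this order.*

For example, take a Matérn kernel with $\nu>2$ and $\delta=T^{-b}$. The optimal regret is of order $\sqrt{T\log T}$ for small fixed $b$, and of order $\sqrt T(\log T)^{1+d/(4\nu)}$ for large fixed $b$.

Since $\gamma_T=o(T)$, Theorems 3 and 4 also show that no policy satisfies the bound originally stated for GP-MI, for any of our kernels.

## 4 Theoretical analysis

### 4.1 Gaussian tools and nearly optimal cubes

We write $\|g\|_B=\sup_B|g|$, and $\lambda Q$ for the cube $Q$ dilated by $\lambda$ about its center. Let $\Phi$ be the standard normal distribution function, $\mathrm{sd}$ the standard deviation, and $\mathcal H$ the RKHS of $k$ on $\mathbb R^d$. We use the following standard facts about centered Gaussian processes (Bogachev, 1998; Royen, 2014).

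- **Borell–TIS.** If $\mathrm{sd}\,g\le s$ on $B$, then $\Pr[\|g\|_B>\mathbb E\|g\|_B+y]\le e^{-y^2/(2s^2)}$.
- **Anderson and Gaussian correlation.** For closed symmetric convex sets $S,S'$ and any continuous $w$, we have $\Pr[g\in S+w]\le\Pr[g\in S]$ and $\Pr[g\in S\cap S']\ge\Pr[g\in S]\Pr[g\in S']$.
- **Cameron–Martin.** For $w\in\mathcal H$, the law of $f+w$ has density $\exp(\langle f,w\rangle-\frac12\|w\|_{\mathcal H}^2)$ with respect to that of $f$, where $\langle f,w\rangle$ is the Paley–Wiener integral. Hence $\Pr[f\in S+w]\ge e^{-\|w\|_{\mathcal H}^2/2}\Pr[f\in S]$ for symmetric $S$.
- **Support.** Every ball of $C(\mathcal X)$ centered at an element of $\mathcal H$ has positive probability. The same holds in $C^2(\mathcal X)$ for the kernels of Theorem 4, whose paths are $C^2$.

Fix $m=\lceil2\nu+d\rceil$ and $D=(m+1)^d$. For a Matérn kernel, $\|g\|_{\mathcal H}^2\asymp\int(1+|\omega|)^{2\nu+d}|\hat g(\omega)|^2d\omega$. A change of variables gives

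$$\big\|g\big((\cdot-z)/h\big)\big\|_{\mathcal H}\le Ch^{-\nu}\|g\|_{W^{m,2}}\qquad(0<h\le1).\tag{1}$$

For a dyadic cube $Q$, let $\chi_Q$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $Q$ and supported in $2Q$. All these cutoffs are rescaled translates of one function.

For a cube $B$, let $I_B$ be Lagrange interpolation on the equispaced grid of $D$ nodes in $B$. "Polynomial" always means of degree at most $m$ in each coordinate. We call a centered GP *dominated* if $k$ minus its covariance is positive semidefinite. Such a process has a continuous version. The posterior error $f-\mu_t$ is dominated under $\Pr_t$.

The first lemma uses standard chaining and small-ball arguments (see Li and Shao, 2001).

**Lemma 1.** *Let $g$ be dominated and let $B$ be a cube of side $h$.*

*(a) We have $\mathrm{sd}(g-I_Bg)\le Ch^\nu$ on $B$, and $\mathbb E\|g-I_Bg\|_B\le Ch^\nu$.*

*(b) If $\mathrm{sd}\,g\le\rho h^\nu$ on $B$ with $\rho\ge1$, then $\Pr[\|g\|_B\le\eta h^\nu]\ge\rho^{-D}\exp(-C\eta^{-d/\nu})$ for all $\eta\in(0,1]$.*

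*Proof.* The interpolation error of $x\mapsto e^{i\omega\cdot x}$ on $B$ is at most $C\min(1,h|\omega|)^{m+1}$. Integrating its square against $|\omega|^{-2\nu-d}$ gives the variance bound.

Let $\mathcal Z_l$ be the family of variables $(g-I_{B'}g)(y)$, where $B'$ is a dyadic subcube of $B$ of generation $l$ and $y$ is a node of a child $B''$ of $B'$. It has at most $C2^{ld}$ members, each with standard deviation at most $Ch^\nu2^{-l\nu}$. Since $I_{B''}g-I_{B'}g=I_{B''}(g-I_{B'}g)$, telescoping gives

$$\|g-I_Bg\|_B\le C\sum_{l\ge0}\max_{\zeta\in\mathcal Z_l}|\zeta|.$$

The expectation is at most $Ch^\nu\sum_l\sqrt{1+l}\,2^{-l\nu}$, which proves (a).

For (b), define $l_0\ge0$ by $2^{-l_0\nu}=\eta$. It suffices that $|g|\le c\eta h^\nu$ at the nodes of $B$, and that $|\zeta|\le c\eta h^\nu2^{-\nu|l-l_0|/2}$ for all $l$ and all $\zeta\in\mathcal Z_l$. Each node constraint has probability at least $c\eta/\rho$. A constraint of level $l$ has negative log-probability at most $C(1+l_0-l)$ if $l\le l_0$, and at most $C\exp(-c2^{\nu(l-l_0)})$ otherwise. With the weights $C2^{ld}$, these sum to at most $C2^{l_0d}=C\eta^{-d/\nu}$. Gaussian correlation completes the proof. ∎

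For $v\ge1$, passing to ancestors $l=\lceil\nu^{-1}\log_2v\rceil$ generations up gives

$$N_j(v)\le2^dv^{d/\nu}N_{(j-l)_+}.\tag{2}$$

The next lemma is the geometric input of Theorem 2.

**Lemma 2.** *For a Matérn kernel, there is $\lambda>0$ such that $\mathbb Ee^{\lambda N_j}\le4$ for all $j\ge0$.*

*Proof.* We compare scale $j$ with a coarser scale and use induction.

*Independent bumps.* Split $\mathcal D_j$ into $3^d$ classes such that the cubes $2Q$ within a class are disjoint. Fix a class $Q_1,Q_2,\dots$. By (1) and disjointness,

$$\Big\|\sum_iy_is_j\chi_{Q_i}\Big\|_{\mathcal H}^2\le C\sum_iy_i^2.$$

Hence $k-a^2s_j^2\sum_i\chi_{Q_i}\otimes\chi_{Q_i}$ is positive semidefinite for a constant $a\in(0,1]$. We may therefore write

$$f=f_0+as_j\sum_i\xi_i\chi_{Q_i},$$

with standard normal variables $\xi_i$ that are independent of each other and of $f_0$.

Condition on $f_0$ and measure heights in units of $as_j$. Then $\max_{Q_i}f=b_i+\xi_i$ with $b_i$ fixed. With $K=1/a$, the contribution of the class to $N_j$ is

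$$n=\#\{i:\ b_i+\xi_i\ge f^\star-K\}.$$

Let $L>K$ be a constant, chosen below.

*Cubes with a high offset.* Let $n_1=\#\{i:b_i>f^\star-L\}$. If $n_1\ge p$, then $\xi_i<L$ for the $p$ indices with the largest $b_i$. Hence $\Pr[n_1\ge p]\le\Phi(L)^p$.

*The other cubes.* Put $X_i=\max_{2Q_i\cap\mathcal X}f$, which is a nondecreasing function of $\xi_i$ alone. Let $X_0$ be the supremum of $f$ over the rest of $\mathcal X$, which is fixed. Let $i_0$ be the first index $i\ge0$ with $X_i=f^\star$. Condition further on $i_0$, and on $\xi_{i_0}$ if $i_0\ne0$. This fixes $f^\star$. The remaining $\xi_i$ are independent, and each is a standard normal conditioned to lie below a threshold.

Consider $i\ne i_0$ with $t_i:=f^\star-b_i\ge L$. Truncation from above can only reduce upper tails, so

$$\Pr[\xi_i\ge t_i-K\mid\xi_i\ge t_i-L]\le\frac{1-\Phi(t_i-K)}{1-\Phi(t_i-L)}\le e^{-(L-K)^2/2}=:\theta.$$

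Let $n_2$ count the indices of this kind with $\xi_i\ge t_i-K$. At most $N_j(L)$ of them satisfy $\xi_i\ge t_i-L$. Given which ones do, $n_2$ is a sum of independent Bernoulli variables with means at most $\theta$. Thus

$$n\le1+n_1+n_2,\qquad\mathbb Ee^{yn_2}\le\mathbb Ee^{2y\theta N_j(L)}\quad(0\le y\le1).$$

*Induction.* Put $q=2\cdot3^d$. Choose $L$ so large that $2q\theta\,2^dL^{d/\nu}\le1$. Then choose $\lambda\le1/q$ so small that $e^{3^d\lambda}\le\sqrt2$ and that the geometric tail above gives $\mathbb Ee^{q\lambda n_1}\le2$. These choices do not depend on $j$.

Apply Hölder's inequality to the $q$ variables $n_1,n_2$ of all the classes, and then (2). For $j\ge1$ this gives

$$\mathbb Ee^{\lambda N_j}\le2\big(\mathbb Ee^{\lambda N_{j'}}\big)^{1/2}\qquad\text{for some }j'<j.$$

Since $N_0=1$, the claim follows. ∎

For smooth kernels we also need the diameter of $\mathcal X_\epsilon=\{x\in\mathcal X:f(x)\ge f^\star-\epsilon\}$. Ota (2026) proves sharp second-moment bounds for such diameters. The following weaker estimate has a short proof.

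**Lemma 3.** *For all our kernels, $\mathbb E\operatorname{diam}\mathcal X_\epsilon\le C\sqrt\epsilon$.*

*Proof.* Let $\|g\|_{\mathcal H}=1$ and write $f=f_0+\xi g$, with $\xi$ standard normal and independent of $f_0$. The function $F(y)=\max_{\mathcal X}(f_0+yg)$ is convex and $1$-Lipschitz. For $x,x'\in\mathcal X_\epsilon$ and $u>0$,

$$u\,(g(x)-g(x'))\le F(\xi+u)+F(\xi-u)-2F(\xi)+2\epsilon.$$

The second difference equals $\int(u-|y-\xi|)_+F''(dy)$. Its expectation is at most $u^2$, because $F''$ has mass at most $2$. Taking $u=\sqrt\epsilon$ bounds the expected oscillation of $g$ on $\mathcal X_\epsilon$ by $3\sqrt\epsilon$.

The functions $g_0(x)=e^{-|x|^2/(2\ell^2)}$ and $g_i(x)=x^{(i)}g_0(x)$ belong to $\mathcal H$. The coordinates are $x^{(i)}=g_i/g_0$, and $g_0\ge c$ on $\mathcal X$. The lemma follows. ∎

For the RBF kernel, Lemma 3 and $\nu=2d+1$ give $\mathbb EN_j\le C(1+2^{jd}\,\mathbb E\operatorname{diam}\mathcal X_{s_j})\le C$. Together with Lemma 2 and (2), this shows that for all our kernels

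$$\mathbb EN_j(v)\le Cv^{d/\nu}\qquad(v\ge1).\tag{3}$$

### 4.2 Analysis of the generic scheme

The point $x^\star$ depends on $f$, so $f(x^\star)-\mu_t(x^\star)$ is not a centered Gaussian variable. We control the error at every point relative to the gap between its posterior mean and the largest index. Define

$$U_t=\max_{\mathcal X}(\mu_t+\phi_t),\qquad\Lambda_t=\max_{x\in\mathcal X}\Big(2|f(x)-\mu_t(x)|-\big(U_t-\mu_t(x)\big)\Big)_+.$$

**Lemma 4.** *For an admissible scheme, $\mathbb E\Lambda_t\le Ce^{-\alpha}/\sqrt t$.*

*Proof.* Fix $\lambda>0$. Let $M$ be a median of $f^\star$ under $\Pr_t$, and put

$$V=\max(M,U_t+\lambda),\qquad G(x)=V-\mu_t(x)\ge\lambda+\phi_t(x).$$

Let $E$ be the event that $|f(x)-\mu_t(x)|>G(x)/2$ for some $x\in\mathcal X$. If $V=U_t+\lambda$, then $E=\{\Lambda_t>\lambda\}$. If $V=M$, then $f^\star\ge M$ implies $E$, so $\Pr_t[E]\ge\frac12$. In both cases,

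$$\Pr\nolimits_t[\Lambda_t>\lambda]\le2\Pr\nolimits_t[E].$$

Partition $\mathcal X$ into the sets $S_b=\{b\le G<2b\}$, for $b=2^i\lambda$ and $i\ge0$. On $S_b$ we have $\sigma_t\le s:=\min\{1,\varphi_t^{-1}(2b)\}$. Put $v=v(b)=b/s$, and choose $j\ge0$ with $s_j\le s\le2^\nu s_j$. The numbers $s,v,j$ are deterministic.

Let $Q\in\mathcal D_j$ meet $S_b$, and let $g=f-\mu_t$. The process $I_Qg$ has rank at most $D$, and its standard deviation on $Q\cap S_b$ is at most $Cs$ by Lemma 1. Its expected supremum norm there is thus at most $C\sqrt D\,s$. Lemma 1 then gives $\mathbb E_t\|g\|_{Q\cap S_b}\le Cs$, and Borell–TIS gives

$$\Pr\nolimits_t\big[\|g\|_{Q\cap S_b}>b/2\big]\le e^{-(v/2-C)_+^2/2}\le Ce^{-v^2/16}.$$

To count these cubes, pick $x\in Q\cap S_b$. With posterior probability at least $\frac12-\Phi(-1)\ge\frac13$, we have both $f^\star\le M$ and $f(x)\ge\mu_t(x)-s$. On this event $f^\star-f(x)\le2b+s$. Hence at most $3\,\mathbb E_tN_j(2^\nu(2v+1))$ cubes meet $S_b$. By (3), the expectation of this bound is at most $C(1+v)^{d/\nu}$. A union bound yields

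$$\Pr[\Lambda_t>\lambda]\le C\sum_{i\ge0}e^{-v(2^i\lambda)^2/32},\qquad\text{so}\qquad\mathbb E\Lambda_t\le C\int_0^\infty e^{-v(b)^2/32}\,db.$$

Substitute $2b=\varphi_t(y)$ and put $A=\alpha+\log(1+ty^2)$. Then $v(b)\ge8\sqrt A$ and $\varphi_t'(y)\le32\sqrt A\le32e^A$. The integral is at most $Ce^{-\alpha}\int_0^\infty(1+ty^2)^{-1}dy=Ce^{-\alpha}/\sqrt t$. ∎

We next use the determinant identity of Srinivas et al. (2012) inside small cubes, in the spirit of Janz, Burt and González (2020) and Iwazaki (2025). To avoid a logarithmic loss, we start from the posterior at the first round that reaches a given scale.

*Proof of Theorem 1.* By Lemma 4 and Markov's inequality, $\sum_{t\le T}\Lambda_t\le C\sqrt T$ with probability at least $1-e^{-\alpha}=1-\delta/2$. The rest of the proof is deterministic.

Write $a_t=\phi_t(x_t)=U_t-\mu_t(x_t)$. The definition of $\Lambda_t$ gives, for all $x\in\mathcal X$,

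$$f(x)\le U_t-\tfrac12\phi_t(x)+\tfrac12\Lambda_t,\qquad f(x_t)\ge U_t-\tfrac32a_t-\tfrac12\Lambda_t.$$

Consequently

$$r_t\le\tfrac32a_t+\Lambda_t,\qquad\phi_t(x)\le3a_t+2\Lambda_t+2(f^\star-f(x)).\tag{4}$$

The rounds with $\Lambda_t>a_t$ contribute at most $\frac52\sum_t\Lambda_t$ to the regret. In any other round with $\sigma_t(x_t)\le s_j$, we have $a_t\le b_j:=32s_j\sqrt{\alpha L_j}$ and $r_t\le\frac52b_j=v_js_j$. Taking $j=J$ accounts for the second term of the theorem.

It remains to treat, for $j<J$, the sets

$$\mathcal T_j=\{t\le T:\ \Lambda_t\le a_t,\ s_{j+1}<\sigma_t(x_t)\le s_j\}.$$

Let $\tau$ be the first round in $\mathcal T_j$. For $t\in\mathcal T_j$, inequality (4) at time $\tau$ gives $\phi_\tau(x_t)\le10b_j$. Hence $\sigma_\tau(x_t)\le20s_j\sqrt{L_j}$.

Let $p$ be a large constant integer and let $Q\in\mathcal D_{j+p}$. Suppose that $n$ rounds of $\mathcal T_j$ have their query in $Q$. Let $\Sigma$ be the posterior covariance matrix of these $n$ points at time $\tau$. Discarding observations increases posterior variances, so the determinant identity gives

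$$c\,ns_j^2\le\sum_{t\in\mathcal T_j,\ x_t\in Q}\log\big(1+\sigma^{-2}\sigma_t^2(x_t)\big)\le\log\det(\mathbf I+\sigma^{-2}\Sigma).$$

Split the posterior error into its interpolant on $Q$ and the remainder. This gives $\Sigma\preceq2\Sigma_1+2\Sigma_2$. By Lemma 1, $\Sigma_2$ has trace at most $Cns_{j+p}^2$, while $\Sigma_1$ has rank at most $D$ and trace at most $Cns_j^2L_j$. Thus

$$c\,ns_j^2\le D\log(1+Cns_j^2L_j)+C2^{-2p\nu}ns_j^2,$$

with constants independent of $p$. Fix $p$ so that the last term is at most half the left side. Since $\log(1+y)\le\sqrt y$, we get $n\le CL_j/s_j^2$.

The queries of $\mathcal T_j$ lie in at most $2^{pd}N_j(v_j)$ such cubes, and each has regret at most $v_js_j$. This gives the third term. ∎

### 4.3 Analysis of GP-LI for Matérn kernels

*Proof of Theorem 2.* Write $\Gamma=\Gamma(T,\alpha)\in[1,T]$. Choose $J\ge0$ with

$$2^{-\nu}\sqrt{\Gamma/T}\le s_J\le\sqrt{\Gamma/T}.\tag{5}$$

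Since $\log\Gamma\le C\alpha$, we have $L_{J-i}\le C(1+i)$ for $0\le i\le J$. We claim that, with probability at least $1-\delta/2$,

$$N_{J-i}(v_{J-i})\le C\,\Gamma\,(1+i)^{1+\frac d{2\nu}}\qquad(1\le i\le J).$$

If $\Gamma=T^{d/(2\nu+d)}$, this always holds, because $2^{Jd}=s_J^{-d/\nu}\le C\Gamma$. Otherwise $\Gamma=\alpha^{1+d/(2\nu)}$. Lemma 2 and (2) then give

$$\Pr\big[N_{J-i}(v_{J-i})>Cv_{J-i}^{d/\nu}(\alpha+i)\big]\le e^{-\alpha-i},$$

and the claim follows by summing over $i\ge1$.

By Theorem 1, with probability at least $1-\delta$,

$$R_T\le C\sqrt T+CTs_J\sqrt\alpha+\frac{C\sqrt\alpha\,\Gamma}{s_J}\sum_{i\ge1}2^{-i\nu}(1+i)^{\frac52+\frac d{2\nu}}\le C\sqrt{\alpha T\Gamma}.\qquad∎$$

### 4.4 Analysis of the lower bound

Fix a policy and let $O=(x_t,y_t)_{t\le T}$. The following change of measure handles many possible locations at once, at no cost in their number.

**Lemma 5.** *Let $(\psi_z)$ be a finite family in $\mathcal H$. Let $E_z$ be measurable sets of pairs $(f,O)$ on which*

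$$\|\psi_z\|_{\mathcal H}^2+\sigma^{-2}\sum_{t\le T}\psi_z(x_t)^2\le a.$$

*Put $E_z^\pm=\{(f\pm\psi_z,O):(f,O)\in E_z\}$. Then*

$$\Big(\sum_z\Pr[E_z]\Big)^2\le e^a\sum_z\Pr[E_z^+]\ \sum_z\Pr[E_z^-].$$

*The case $T=0$ applies to events that concern $f$ alone.*

*Proof.* By Cameron–Martin and the Gaussian likelihood of the observations, $\Pr[E_z^\pm]=\mathbb E[\mathbf 1_{E_z}Z_z^\pm]$, where

$$\log Z_z^\pm=\pm\Big(\sigma^{-2}\sum_t\psi_z(x_t)\epsilon_t-\langle f,\psi_z\rangle\Big)-\frac12\Big(\|\psi_z\|_{\mathcal H}^2+\sigma^{-2}\sum_t\psi_z(x_t)^2\Big).$$

On $E_z$ we have $Z_z^+Z_z^-\ge e^{-a}$. Apply Cauchy–Schwarz jointly to the sum and the expectation. ∎

In the rest of this subsection the kernel is Matérn. For $\eta\in(0,1]$, the expected number of plateaus at scale $j$ is

$$\pi_j(\eta)=\sum_{Q\in\mathcal D_j}\Pr\big[\min\nolimits_Qf\ge f^\star-\eta s_j\big].$$

**Lemma 6.** *For every $\nu>0$, $\pi_j(\eta)\ge\exp(-Cj-C\eta^{-d/\nu})$.*

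*Proof.* We build a plateau at the origin. Let $B_i=[0,2^{1-i}]^d$. By Lemma 1 and Gaussian correlation, there is a constant $K$ such that $f$ belongs to

$$\mathcal G=\{g:\ \|g\|_{B_0}\le K,\ \|g-I_{B_i}g\|_{B_i}\le Ks_i\text{ for }0\le i\le j\}$$

with probability at least $2^{-j-2}$.

At stage $i$, label $g\in\mathcal G$ by the integer parts of $g(y)/s_i$ at the nodes $y$ of $B_i$. Two functions with the same label at stage $i$ differ by at most $K_1s_i$ on $B_i$, for a constant $K_1$. Hence there are boundedly many labels at stage $0$, and boundedly many at stage $i+1$ given stage $i$. So $\mathcal G$ is covered by $C^{j+1}$ translates of

$$S=\{g:\ \|g\|_{B_i}\le K_1s_i\text{ for }0\le i\le j\}.$$

Anderson's inequality gives $\Pr[f\in S]\ge e^{-C(j+1)}$. Let $S'=S\cap\{\|g\|_{B_j}\le\eta s_j/2\}$. Lemma 1(b) with $\rho=1/s_j$, together with Gaussian correlation, gives

$$\Pr[f\in S']\ge\exp(-Cj-C\eta^{-d/\nu}).$$

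Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[-1,1]^d$ and supported in $[-2,2]^d$. Set

$$w(x)=2^\nu K_1\sum_{i=1}^js_i\chi(2^ix).$$

Then $w\le w(0)$ everywhere, with equality on $[0,2^{-j}]^d$. Also $w\le w(0)-K_1s_i$ on $B_i\setminus B_{i+1}$ for $i<j$. So every function in $S'+w$ is at most $w(0)+\eta s_j/2$ on $\mathcal X$, and at least $w(0)-\eta s_j/2$ on $[0,2^{-j}]^d$.

By Cameron–Martin, it remains to show $\|w\|_{\mathcal H}^2\le C(j+1)$. Put $\theta(\omega)=|\omega|^{\nu+d}|\hat\chi(\omega)|$. The sum $\sum_{i\in\mathbb Z}\theta(2^{-i}\omega)$ is bounded, so

$$|\omega|^{2\nu+d}|\hat w(\omega)|^2\le C|\omega|^{-d}\sum_{i=1}^j\theta(2^{-i}\omega).$$

The right side has integral at most $Cj$, and $\|w\|_{L^2}\le C$. ∎

For $\nu<2$ we remove the factor $e^{-Cj}$ by flattening $f$ around its own maximizer. This requires an independent local component of $f$. Let $Y=[-1,2]^d$.

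**Lemma 7.** *For each $Q\in\mathcal D_j$, we can write $f=u_Q+p_Q$ with $u_Q$ and $p_Q$ independent and dominated, such that $p_Q$ coincides with a polynomial on $3Q$, and*

$$\mathrm{sd}\,u_Q\le Cs_j,\qquad\Pr[\|u_Q\|_Y\ge ys_j]\le Ce^{-cy^2}\quad(y\ge0).$$

*Moreover, if $Q_j^\star\in\mathcal D_j$ is a measurably chosen cube containing $x^\star$, then $\mathbb E\|u_{Q_j^\star}\|_Y\le Cs_j$.*

*Proof.* Let $u=u_Q$ be the conditional expectation of $f$ given the restriction of $f-I_{3Q}f$ to $3Q$. Put $p_Q=f-u$. These processes are independent and dominated, and $p_Q=I_{3Q}p_Q$ on $3Q$. Under the isometry $f(x)\leftrightarrow k_x=k(x,\cdot)$, the number $\mathrm{sd}\,u(x)$ is the distance in $\mathcal H$ from $k_x$ to the subspace of functions that are polynomial on $3Q$.

*Decay of the variance.* Let $z$ be the center of $Q$, let $h=2^{-j}$, and suppose that $\rho=|x-z|_\infty\ge3h$. The Matérn kernel is proportional to

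$$\int_0^\infty e^{-|x-x'|^2/(4\tau)}\,\tau^{\nu-1}e^{-2\nu\tau/\ell^2}\,d\tau.$$

Differentiating under the integral shows that the derivatives of $k_x$ of order $m+1$ are at most $C\rho^{2\nu-m-1}$ on $4Q$.

Let $P$ be the Taylor polynomial of $k_x$ at $z$ of total degree $m$. Let $\chi$ be a rescaled smooth cutoff equal to $1$ on $3Q$ and supported in $4Q$. The function $k_x-\chi(k_x-P)$ is polynomial on $3Q$. By Taylor's theorem and (1),

$$\mathrm{sd}\,u(x)\le\|\chi(k_x-P)\|_{\mathcal H}\le Ch^{m+1-\nu}\rho^{2\nu-m-1}\le Cs_jh/\rho.$$

By Lemma 1, the polynomial $I_{10Q}u$ therefore has standard deviation at most $Cs_j$ on a subcube of $10Q$ of side $h$. The Lagrange formula on that subcube extends the bound to all of $10Q$, and Lemma 1 transfers it back to $u$. Thus

$$\mathrm{sd}\,u(x)\le\frac{Cs_j}{1+|x-z|_\infty/h}\qquad\text{for all }x.$$

*Supremum.* Tile $Y$ by translates $Q+hn$ with $n\in\mathbb Z^d$. On each tile, the expected supremum of $|u|$ is at most $Cs_j$ by Lemma 1. For $y\ge1$, Borell–TIS gives

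$$\Pr[\|u\|_Y>(C+y)s_j]\le\sum_{n\in\mathbb Z^d}e^{-cy^2(1+|n|)^2}\le Ce^{-cy^2}.$$

Fix a constant $K_0$ with $\Pr[\|u_Q\|_Y\le K_0s_j]\ge\frac12$ for all $j$ and $Q$.

*The cube of the maximizer.* Let $n\ge0$ be an integer. If $x^\star\in Q$ and $n\le\|u_Q\|_Y/s_j<n+1$, then the event

$$V_Q=\{\max\nolimits_Qp_Q\ge\max\nolimits_{\mathcal X}p_Q-2(n+1)s_j\}$$

holds. This event is independent of $u_Q$. Intersecting it with $\{\|u_Q\|_Y\le K_0s_j\}$ shows that $\sum_Q\Pr[V_Q]\le2\,\mathbb EN_j(2(n+1+K_0))$. By independence and (3),

$$\Pr\big[n\le\|u_{Q_j^\star}\|_Y/s_j<n+1\big]\le Ce^{-cn^2}(n+1)^{d/\nu}.$$

Multiply by $n+1$ and sum over $n$. ∎

**Lemma 8.** *If $\nu<2$, then $\pi_j(\eta)\ge\exp(-C\eta^{-d/\nu})$ for all $j$.*

*Proof.* By Lemma 6 we may assume $j\ge3$.

*Oscillation near the maximizer.* Choose the cubes $Q_i^\star$ nested, and let $P_i$ be the polynomial equal to $p_{Q_i^\star}$ on $3Q_i^\star$. Lemma 7 gives

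$$\mathbb E\|P_0\|_Y\le C,\qquad\mathbb E\|P_{i+1}-P_i\|_{3Q_{i+1}^\star}\le Cs_i.$$

Equivalence of norms on polynomials then yields

$$\mathbb E\|\nabla^2P_j\|_{3Q_j^\star}\le C\sum_{i\le j}4^is_i\le C4^js_j.$$

The last step is where $\nu<2$ is used.

By the support property, $x^\star\in[\frac14,\frac34]^d$ with positive probability, and then $3Q_j^\star\subset\mathcal X$. By Markov's inequality, with probability at least $c$ this happens together with $\|u_{Q_j^\star}\|_Y\le Cs_j$ and $\|\nabla^2P_j\|_{3Q_j^\star}\le C4^js_j$.

On this event, $f$ is within $Cs_j$ of an affine function on $3Q_j^\star$. The slope of that function is at most $C2^js_j$, because $f\le f(x^\star)$ on the ball of radius $2^{-j}$ about $x^\star$. Hence $f\ge f^\star-Cs_j$ on $3Q_j^\star$.

Write $M_Q=\max_{\mathcal X}p_Q$, and restrict all sums to cubes $Q\in\mathcal D_j$ with $3Q\subset\mathcal X$. We have shown that, for a constant $K$,

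$$\sum_Q\Pr[0\le M_Q-p_Q\le Ks_j\text{ on }3Q]\ge c.$$

*Flattening.* The polynomials with values in $[0,Ks_j]$ on $3Q$ have an $\eta s_j/4$-net of size at most $(C/\eta)^D$. We can therefore choose deterministic polynomials $q_Q$ of this kind such that

$$\sum_Q\Pr\big[\|p_Q+q_Q-M_Q\|_{3Q}\le\eta s_j/4\big]\ge c\eta^D.$$

Independently of $p_Q$, the event $\{\|u_Q\|_{3Q}\le\eta s_j/4,\ \|u_Q\|_Y\le K_0s_j\}$ has probability at least $\exp(-C\eta^{-d/\nu})$, by Lemma 1(b) and Gaussian correlation.

Let $E_Q$ be the set of functions $f$ for which some real number $M$ satisfies

$$\|f+q_Q-M\|_{3Q}\le\eta s_j/2\qquad\text{and}\qquad f^\star\le M+K_0s_j.$$

The two preceding bounds give $\sum_Q\Pr[E_Q]\ge\exp(-C\eta^{-d/\nu})$.

Put $\psi_Q=\chi_Q\,(q_Q+K_0s_j)$. Then $0\le\psi_Q\le Cs_j$, and $\|\psi_Q\|_{\mathcal H}\le C$ by (1). For $f\in E_Q$, the function $f+\psi_Q$ is at most $M+K_0s_j+\eta s_j/2$ on $\mathcal X$, and at least $M+K_0s_j-\eta s_j/2$ on $Q$. Hence $\sum_Q\Pr[E_Q^+]\le\pi_j(\eta)$.

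On $Q$, the function $f-\psi_Q$ is within $Cs_j$ of its maximum over $\mathcal X$. Hence $\sum_Q\Pr[E_Q^-]\le\mathbb EN_j(C)\le C$. Lemma 5 with $T=0$ completes the proof. ∎

We now hide a spike in the plateau. Such spikes are the standard construction for RKHS lower bounds (Scarlett, Bogunovic and Cevher, 2017). Here the prior probability of the spike takes the place of the norm constraint.

*Proof of Theorem 3.* Let $a\ge1$. If $\nu\ge2$, assume also $a\ge\log(2T)$. Put $\Gamma=\Gamma(T,a)$ and choose $J$ as in (5). Then $2^{Jd}\ge(T/\Gamma)^{d/(2\nu)}\ge\Gamma$, so

$$j=J-\lfloor d^{-1}\log_2\Gamma\rfloor\ge0.$$

Each cube of $\mathcal D_j$ contains $n$ cubes of $\mathcal D_{J+1}$, where $n\ge2$ and $\Gamma\le n\le2^d\Gamma$. Set

$$\Delta=\sqrt a\,s_{J+1},\qquad\eta=\min(1,\Delta/s_j).$$

Then $\eta^{-d/\nu}=\max(1,na^{-d/(2\nu)})\le2^da$ and $j\le C\log(2T)$. Lemma 8 when $\nu<2$, and Lemma 6 otherwise, give $\pi_j(\eta)\ge e^{-Ca}$.

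For $Q\in\mathcal D_{J+1}$ with center $z_Q$, define

$$E_Q=\{f(z_Q)\ge f^\star-\Delta,\text{ and at most }T/n\text{ queries lie in the interior of }Q\}.$$

In every plateau counted by $\pi_j(\eta)$, at least one subcube satisfies $E_Q$. Thus $\sum_Q\Pr[E_Q]\ge e^{-Ca}$.

Let $\psi_Q$ be a rescaled smooth bump supported in the interior of $Q$, with $0\le\psi_Q\le\psi_Q(z_Q)=2\Delta$. By (1), $\|\psi_Q\|_{\mathcal H}^2\le Ca$. On $E_Q$ we have $\sum_t\psi_Q(x_t)^2\le4\Delta^2T/n\le4a$.

On $E_Q^+$, every point outside the interior of $Q$ has regret at least $\Delta$. These events are therefore disjoint, and each implies $R_T\ge\Delta T/2$. On $E_Q^-$, the point $z_Q$ has regret at most $3\Delta$. Hence, by (3),

$$\sum_Q\Pr[E_Q^-]\le\mathbb EN_{J+1}(3\sqrt a)\le Ca^{d/(2\nu)}.$$

Lemma 5 now gives a constant $C_2\ge1$ such that

$$\Pr\big[R_T\ge c\sqrt{aT\,\Gamma(T,a)}\big]\ge e^{-C_2a}.$$

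Take $a=\log(1/\delta)/(2C_2)$. Condition (i) or (ii) makes this choice valid, and the probability is at least $\sqrt\delta>\delta$. Finally, $a\asymp\alpha$ implies $\Gamma(T,a)\asymp\Gamma(T,\alpha)$. ∎

### 4.5 Analysis for smooth kernels

*Proof of Theorem 4.* By taking $c$ small, we may assume that $T$ is large and $\alpha\le\log(2T)$.

*Upper bound.* Choose $J$ by (5) with $\Gamma=1$. Then $L_{J-i}\le C(1+i)$, $J\le C\log T$ and $v_j\le C\sqrt{\log T}$. The first two terms in Theorem 1 are at most $C\sqrt{\alpha T}$. We split the remaining sum in two.

By (3), the terms with $s_j>T^{-1/4}$ have total expectation at most $CT^{1/4}(\log T)^C$. Their sum exceeds $\sqrt T$ with probability at most $CT^{-1/4}(\log T)^C$.

For the terms with $s_j\le T^{-1/4}$, Lemma 3 gives

$$\Pr[N_j(v_j)>3^d]\le\Pr[\operatorname{diam}\mathcal X_{v_js_j}>2^{-j}]\le C\sqrt{v_j}\,s_j^{\frac12-\frac1\nu}.$$

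If none of these events occurs, these terms sum to at most $C\sqrt{\alpha T}$. Since $\nu>2$, the total failure probability in the two parts is bounded by a fixed negative power of $T$. This is at most $\delta/2$ when $c$ is small.

*Lower bound.* We move the maximizer by a small tilt, following the testing idea of Scarlett (2018). Let $g_0,g_1$ be as in the proof of Lemma 3. Apply the support property in $C^2(\mathcal X)$ to the translate of $g_0$ centered in $\mathcal X$. For a suitable constant $K$, it shows that the event

$$F=\Big\{x^\star\in[\tfrac14,\tfrac34]^d,\ \ K^{-1}|x-x^\star|^2\le f^\star-f(x)\le K|x-x^\star|^2\text{ on }\mathcal X\Big\}$$

has positive probability.

Let $1\le a\le cT$ and $h=(a/T)^{1/4}$. Put $K_1=\sqrt{2K+2d}$, $B=2K_1+2$ and $A=K(B+\sqrt d)^2+1$. For $z\in h\mathbb Z^d\cap\mathcal X$, define

$$\psi_z=Ah\,g_1(\cdot-z),\qquad E_z=F\cap\{|x^\star-z|\le\sqrt d\,h,\ R_T<Th^2\}.$$

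We claim that $\Pr[R_T\ge Th^2]\ge e^{-Ca}$. If this probability is at least $\Pr[F]/2$, there is nothing to prove. Otherwise $\sum_z\Pr[E_z]\ge\Pr[F]/2$.

Let $(f,O)\in E_z$. Then $\sum_t|x_t-z|^2\le K_1^2Th^2$. Since $|\psi_z(x)|\le Ah|x-z|$, the hypothesis of Lemma 5 holds with $Ca$ in place of $a$. Moreover,

$$\frac1T\sum_t(f+\psi_z)(x_t)\le f^\star+AK_1h^2.$$

For small $h$, the point $z+Bhe_1$ lies in $\mathcal X$ and satisfies

$$(f+\psi_z)(z+Bhe_1)\ge f^\star-K(B+\sqrt d)^2h^2+\tfrac12ABh^2=f^\star+(AK_1+1)h^2.$$

So $E_z^+$ implies $R_T\ge Th^2$.

Any maximizer $y$ of $f\pm\psi_z$ satisfies $K^{-1}|y-x^\star|^2\le Ah(|y-x^\star|+2\sqrt d\,h)$, and hence $|y-z|\le Ch$. Each outcome therefore belongs to at most $C$ of the events $E_z^+$, and to at most $C$ of the events $E_z^-$. Lemma 5 proves the claim.

Since $Th^2=\sqrt{aT}$, we finish by choosing $a$ to be a small multiple of $\log(1/\delta)$, as in the proof of Theorem 3. ∎

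## 5 Practical considerations

**Calibration.** Beyond the posterior, GP-LI uses only $\delta$ and the current round. It does not need the horizon, a Lipschitz constant or the curvature at the optimum, and the same rule serves in every regime above. The factor $16$ was chosen to simplify the proofs. We report no experiments and make no claim about its best practical value.

**Numerical complexity.** The index is a function of $\mu_t(x)$ and $\sigma_t(x)$, so it costs the same to evaluate as that of GP-UCB. The dyadic cubes appear only in the analysis. As usual, the guarantees assume exact maximization of the index.

## 6 Conclusion

For Matérn priors, GP-LI has regret at most a constant times $\min\{\sqrt T\alpha^{1+d/(4\nu)},\sqrt\alpha\,T^{(\nu+d)/(2\nu+d)}\}$ with probability $1-\delta$. This order is optimal for all small $\delta$ when $\nu<2$, and for $\delta\le(2T)^{-C}$ at every smoothness. For $\nu>2$ and for the RBF kernel, the optimal order at moderate confidence is $\sqrt{\alpha T}$.

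We have not determined the exact order in three cases: $\nu=2$ with $\delta>(2T)^{-C}$, the transition window $(2T)^{-C}<\delta<T^{-c}$ for $\nu>2$, and the RBF kernel with $\delta<T^{-c}$. We have also not tracked the dependence of the constants on $d$, $k$ and $\sigma$.
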